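\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Scaling Laws for Discrete-Time Molecular Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter releases at most $m$ identical molecules during $t$ time slots, each molecule is independently delayed or lost, and a receiver counts the arrivals in every slot. Eckford and Chae found the order of the capacity $C(m,t)$ when $m$ is fixed, when $t$ is fixed, and when the two are proportional. We replace these estimates by a single asymptotic equality. Suppose that a molecule arrives in its slot of release with probability strictly between $0$ and $1$; after a time shift, this covers every nondeterministic delay. Then $C(m,t)\sim t\,c(m/t)$, however $m+t$ tends to infinity. The concave function $c(\alpha)$, which is defined by a limit, behaves as $\frac12\log\alpha$ for large $\alpha$ and as $\rho\alpha\log(1/\alpha)$ for small $\alpha$, where $\rho$ is the probability of eventual arrival. We also find the next term at each end: for small $\alpha$ if the finite delays have a logarithmic moment, and for large $\alpha$ unless the delay takes exactly two values, both finite. Under these respective conditions, we determine $C(m,t)$ up to a vanishing error for fixed $m$ and for fixed $t$.
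\end{abstract}

\section{Introduction}

A molecular transmitter has two resources, molecules and time. It encodes a message in the number of molecules that it releases at each instant, and the medium delivers them after random delays. Since the molecules are identical, the receiver cannot match arrivals to releases, and this makes the capacity difficult to compute; see \cite{gohari} for a survey. Eckford and Chae \cite{ec} asked instead how the capacity grows with the number of molecules $m$ and the number of slots $t$. They obtained $\Theta(\log t)$ for fixed $m$, $\Theta(\log m)$ for fixed $t$, and $\Theta(t)$ for $m$ proportional to $t$. This leaves open the leading constants, and every other relation between $m$ and $t$.

More precise results are known for neighbouring problems. Rose and Mian \cite{rose} studied identical molecules in continuous time with a finite mean delay, and gave capacity bounds that are tight at low load. For slotted channels, the authors of \cite{kp} studied zero-error capacity with bounded delays, and the authors of \cite{gal} bounded the rates of independent inputs with one slot of memory. The particle-intensity channel of \cite{farsad} has no interference between slots. The model of \cite{lti} has interference, but its releases are Poisson, so its outputs are independent given the input. For the memoryless Poisson channel, the capacity at high power is known up to a vanishing error \cite{lm}. The same is true for regular parametric channels of fixed dimension, where it is given by the normalizing integral of the Jeffreys prior \cite{cb,yc}.

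These results do not cover the channel of \cite{ec}. Its noise is correlated, because a molecule that arrives in one slot is missing from all the others. The noise covariance can be singular when some slots are left empty, and the dimension $t$ may grow at any rate. In this paper we show that, when the probability of zero delay lies strictly between $0$ and $1$,
\[
 C(m,t)=(1+o(1))\,t\,c(m/t)\qquad\text{as }m+t\to\infty ,
\]
with no condition on the ratio $m/t$. We find the leading term of $c$ at zero and at infinity. Under a logarithmic moment condition at zero, and excluding delays with exactly two values, both finite, at infinity, we also find the second term. To our knowledge, these constants were not previously known for this channel with general delays. We do not obtain a closed form for $c$ at intermediate ratios.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:single} treats the cases in which one resource is much more plentiful than the other, and Section~\ref{sec:both} proves the joint law. The longer proofs are collected in the appendix.

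\section{Model and notation}
\label{sec:model}

Logarithms are natural, $H$ denotes entropy, and $h$ denotes differential entropy. We write $|x|$ and $\|x\|$ for the $\ell^1$ and Euclidean norms, $x^+$ and $x^-$ for the coordinatewise positive and negative parts, and $\preceq$ for the positive semidefinite order. The unit vectors of $\mathbb R^t$ are $e_1,\dots,e_t$, and $e_j=0$ for $t<j\le\infty$. The letters $G,G_1,G_2$ denote standard Gaussian vectors that are independent of everything else.

\subsection{Channel model}

We use the model of \cite{ec}, and also allow molecules to be lost. The input is a vector $X=(X_1,\dots,X_t)$ of nonnegative integers with $|X|\le m$, where $X_i$ molecules are released in slot $i$. The delays are independent of $X$, and are independent copies of a random variable $N\in\{0,1,\dots,\infty\}$. A molecule released in slot $i$ with delay $n$ adds $e_{i+n}$ to the output $Y=(Y_1,\dots,Y_t)$. For $m,t\ge1$, put
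\[
 C(m,t)=\max I(X;Y),\qquad \alpha=m/t,
\]
where the maximum is over input distributions, and put
\[
 p_n=\Pr(N=n),\qquad \rho=\Pr(N<\infty),\qquad q_n=\Pr(n<N<\infty).
\]

\emph{Throughout the paper we assume that $0<p_0<1$.} If the smallest possible delay is $n_0<\infty$, the first $n_0$ outputs vanish and the last $n_0$ inputs are never seen, so one may replace $(N,t)$ by $(N-n_0,t-n_0)$. If $p_0=1$, then $C(m,t)=\log\binom{m+t}{t}$.

The leading terms need no further assumption. Each second term needs one of the following.
\begin{itemize}
\item The delay has a \emph{logarithmic moment} if $\sum_{n<\infty}p_n\log(1+n)<\infty$. Then $q_n\log(n+2)\to0$, and comparison with the weights $(1+n)^{-2}$ gives $H(N)<\infty$. Here $\infty$ counts as one value of $N$.
\item The delay is \emph{regular} if $p_\infty>0$ or $N$ takes at least three values.
\end{itemize}
Both hold for the slotted first arrival time of Brownian motion on a line, with or without drift.

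\subsection{Asymptotic notation}

The letter $K$ denotes a positive constant that depends only on the law of $N$ and may change from line to line. When $\alpha\to0$, the term $o(m)$ is bounded in absolute value by $m$ times a function of $\alpha$ that tends to zero. When $\alpha\to\infty$, the term $o(t)$ has the corresponding meaning. These functions may depend on the law of $N$ and on auxiliary parameters that are held fixed, but not otherwise on $m$ or $t$. The estimates therefore hold whether the scarcer resource is fixed or grows.

Let $g(a)=(1+a)\log(1+a)-a\log a$, the largest entropy of a nonnegative integer random variable with mean $a$. This function is continuous, increasing and concave, and $g(0)=0$. A vector of $t$ nonnegative integers with expected sum at most $n$ has entropy at most $t\,g(n/t)$. Writing $g(a)=a\log(1+1/a)+\log(1+a)$ also gives
\begin{equation}\label{eq:g}
 t\,g(am/t)\le am\log(t/m)+m\big(g(a)+a\big)\qquad(t\ge m,\ a\ge0).
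\end{equation}

\section{Scaling in a dominant coordinate}
\label{sec:single}

\subsection{Overview of the results}

Theorem~\ref{thm:sparse} treats $m/t\to0$, and Theorem~\ref{thm:dense} treats $m/t\to\infty$. They include fixed $m$ and fixed $t$, respectively. Each follows from a lower bound and a matching upper bound.

When molecules are scarce, independent uniform release times are asymptotically optimal, and the converse shows that releasing molecules close together does not help. When molecules are plentiful, the counts have a range of order $\alpha$ and noise of order $\sqrt\alpha$. We then use a modified Jeffreys prior, as suggested by \cite{cb}. The main task in the converse is to control inputs that reduce the noise by leaving slots nearly empty.

\subsection{Scaling time faster than molecules}

Let $R\sim\Bin(m,\rho)$. When $H(N)<\infty$, define
\[
 S(m,t)=H(R)+\E\log\frac{t^R}{R!}-mH(N).
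\]

\begin{lemma}\label{lem:sl}
As $\alpha\to0$, $C(m,t)\ge(\rho-o(1))\,m\log(t/m)$. If the delay has a logarithmic moment, then $C(m,t)\ge S(m,t)-o(m)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:sl}.
\end{IEEEproof}

\begin{lemma}\label{lem:su}
As $\alpha\to0$, $C(m,t)\le(\rho+o(1))\,m\log(t/m)$. If the delay has a logarithmic moment, then $C(m,t)\le S(m,t)+o(m)$.
\end{lemma}
\begin{IEEEproof}
The first claim follows from $H(Y)\le t\,g(\rho m/t)$ and \eqref{eq:g}. For the second, see Appendix~\ref{apx:su}.
\end{IEEEproof}

\begin{theorem}\label{thm:sparse}
As $m/t\to0$, uniformly in $m\ge1$,
\[
 C(m,t)=(\rho+o(1))\,m\log(t/m).
\]
If the delay has a logarithmic moment, then $C(m,t)=S(m,t)+o(m)$.
\end{theorem}
\begin{IEEEproof}
Combine Lemmas~\ref{lem:sl} and~\ref{lem:su}.
\end{IEEEproof}

For example, with $m$ fixed, no loss, and a logarithmic moment,
\[
 C(m,t)=m\log t-\log m!-mH(N)+o(1).
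\]
The term $\log m!$ is the cost of not knowing the order of the molecules, which also appears in \cite{rose}.

\subsection{Scaling molecules faster than time}

Given $X=x$, the output has mean $Px$ and covariance $\Sigma(x)$. Here $P$ is the lower triangular $t\times t$ matrix with $P_{ji}=p_{j-i}$ for $j\ge i$, and
\[
 \Sigma(u)=\sum_{i=1}^t u_i\Cov(e_{i+N})=\diag(Pu)-P\diag(u)P^\top .
\]
The operator norm of $P$ is at most $1$, and $\det P=p_0^t$. Let $\Delta=\{u\in[0,\infty)^t:|u|\le t\}$, and define
\[
 J_t=\int_\Delta\frac{du}{\sqrt{\det\Sigma(u)}},\qquad
 \Phi(m,t)=\frac t2\log\frac{\alpha}{2\pi e}+\log J_t,\qquad
 L_t(s)=\frac12\log\det(sI+PP^\top).
\]
Appendix~\ref{apx:J} shows that $1\le J_t\le e^{Kt}$.

\begin{lemma}\label{lem:dl}
As $\alpha\to\infty$, $C(m,t)\ge\Phi(m,t)+L_t(1/\alpha)-o(t)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:dl}.
\end{IEEEproof}

Since $J_t\ge1$ and $L_t(s)\ge t\log p_0$, this implies
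\begin{equation}\label{eq:roughlower}
 C(m,t)\ge\tfrac t2\log\alpha-Kt\qquad(\alpha\ge1),
\end{equation}
where for bounded $\alpha$ we use only $C\ge0$.

\begin{lemma}\label{lem:du}
For $\alpha\ge1$, $C(m,t)\le\frac t2\log\alpha+Kt$. If the delay is regular, then for each fixed $s\in(0,1]$, as $\alpha\to\infty$,
\[
 C(m,t)\le\Phi(m,t)+L_t(s)+o(t).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:du}.
\end{IEEEproof}

To compare the bounds for large $t$ we use the Avram--Parter theorem \cite{avram,parter}. It states that, for Toeplitz matrices with a bounded symbol $a$ and for continuous $F$, the average of $F$ over the singular values tends to $\frac1{2\pi}\int_0^{2\pi}F(|a(e^{i\omega})|)\,d\omega$. With $\hat p(z)=\sum_{n<\infty}p_nz^n$, it gives, for $s>0$,
\begin{equation}\label{eq:ap}
 \lim_{t\to\infty}\frac{L_t(s)}t=\mu(s):=\frac1{4\pi}\int_0^{2\pi}\log\big(s+|\hat p(e^{i\omega})|^2\big)\,d\omega .
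\end{equation}
By monotone convergence, as $s\downarrow0$ the number $\mu(s)$ decreases to
\[
 \mu:=\frac1{2\pi}\int_0^{2\pi}\log|\hat p(e^{i\omega})|\,d\omega\ \ge\ \log p_0 .
\]
By Jensen's formula, $\mu=\log p_0$ if $\hat p$ has no zero in the closed unit disc, as for geometric delays, and $\mu>\log p_0$ if it has a zero in the open disc.

\begin{theorem}\label{thm:dense}
For all $m\ge t\ge1$,
\[
 \Big|C(m,t)-\frac t2\log\frac mt\Big|\le Kt .
\]
If the delay is regular, then for fixed $t$, as $m\to\infty$,
\begin{equation}\label{eq:fixedt}
 C(m,t)=\frac t2\log\frac{m}{2\pi et}+t\log p_0+\log J_t+o(1).
\end{equation}
If in addition $\mu=\log p_0$, then \eqref{eq:fixedt} holds with error $o(t)$ as $m/t\to\infty$, uniformly in $t\ge1$.
\end{theorem}
\begin{IEEEproof}
The first claim is \eqref{eq:roughlower} together with Lemma~\ref{lem:du}. The second follows from Lemmas~\ref{lem:dl} and~\ref{lem:du}, because $L_t(s)\downarrow t\log p_0$ as $s\downarrow0$. For the third, fix $\eta>0$ and choose $s$ with $\mu(s)<\log p_0+\eta$. By \eqref{eq:ap}, $L_t(s)\le t(\log p_0+\eta)$ for all but finitely many $t$. After decreasing $s$, this holds for every $t$, and the two lemmas apply again.
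\end{IEEEproof}

Regularity cannot be dropped from \eqref{eq:fixedt}. Take $p_0=p_1=\frac12$ and $t=2$. Then $\det\Sigma(u)=u_1u_2/16$ and $J_2=8\pi$, so the formula would give $\log(m/(2e))+o(1)$. However, $X_2=0$ forces $Y_1+Y_2=X_1$, and hence $C(m,2)\ge\log(m+1)$. We do not determine the additive constant for delays that are not regular.

\section{Scaling in time and molecules jointly}
\label{sec:both}

It remains to treat proportional growth and to join the three regimes.

\begin{lemma}\label{lem:limit}
There is a continuous, nondecreasing, concave function $c$ on $(0,\infty)$ such that $C(m,t)/t\to c(a)$ whenever $t\to\infty$ and $m/t\to a\in(0,\infty)$.
\end{lemma}
\begin{IEEEproof}
Set $C(0,t)=0$. Split an input into its first $m$ molecules and at most $m'$ others, and let the receiver see the two outputs separately. The second output has entropy at most $t\,g(m'/t)$, so
\begin{equation}\label{eq:cont}
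 0\le C(m+m',t)-C(m,t)\le t\,g(m'/t).
\end{equation}

Next, suppose that $m\ge\sum_k m_k$ and $t\ge\sum_k(t_k+\ell)$. Use independent optimal inputs on blocks with parameters $(m_k,t_k)$, and follow each block by $\ell$ idle slots. Let $Y'$ count the molecules that arrive in their own block, and let $Y''$ count those that arrive in a later block. Then $I(X;Y')=\sum_kC(m_k,t_k)$ and $\E|Y''|\le q_\ell m$. Since $(Y,Y'')$ determines $Y'$, we have $I(X;Y')\le I(X;Y)+H(Y'')$. Thus
\begin{equation}\label{eq:super}
 C(m,t)\ge\sum_kC(m_k,t_k)-t\,g(q_\ell m/t).
\end{equation}
Taking equal blocks of length $n$ gives
\[
 \liminf_{t\to\infty}\frac{C(\lfloor at\rfloor,t)}t\ge\frac{C(\lfloor an\rfloor,n)}{n+\ell}-g(q_\ell a).
\]
Take the upper limit in $n$, and then let $\ell\to\infty$. This shows that $c(a)=\lim_t C(\lfloor at\rfloor,t)/t$ exists, and it is at most $g(a)$. By \eqref{eq:cont}, $c$ is continuous and nondecreasing, and the limit is the same whenever $m/t\to a$. Applying \eqref{eq:super} to two blocks of equal length gives midpoint concavity, and hence concavity.
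\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every delay law with $0<p_0<1$,
\begin{equation}\label{eq:main}
 \lim_{m+t\to\infty}\frac{C(m,t)}{t\,c(m/t)}=1,
\end{equation}
where $m$ and $t$ range over all positive integers. The function $c$ has the following expansions.
\begin{enumerate}
\item As $\alpha\to0$, $c(\alpha)\sim\rho\alpha\log(1/\alpha)$. If the delay has a logarithmic moment, then
\[
 c(\alpha)=\rho\alpha\log\frac{e}{\rho\alpha}-\alpha H(N)+o(\alpha).
\]
\item As $\alpha\to\infty$, $c(\alpha)=\frac12\log\alpha+O(1)$. If the delay is regular, then the finite limit $\kappa=\lim_{t\to\infty}t^{-1}\log J_t$ exists, and
\begin{equation}\label{eq:high}
 c(\alpha)=\frac12\log\frac{\alpha}{2\pi e}+\mu+\kappa+o(1).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The estimates of Section~\ref{sec:single} are uniform, so we may divide them by $t$ and let $t\to\infty$ with $m=\lfloor\alpha t\rfloor$. In this limit, $H(R)\le\log(m+1)$, Stirling's formula and the law of large numbers give $S(m,t)/m\to\rho\log(e/(\rho\alpha))-H(N)$. Hence part 1 follows from Theorem~\ref{thm:sparse}. The first claim of part 2 follows from Theorem~\ref{thm:dense}.

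Suppose that the delay is regular. Let $\underline\kappa$ and $\overline\kappa$ be the lower and upper limits of the bounded sequence $t^{-1}\log J_t$. Lemmas~\ref{lem:dl} and~\ref{lem:du} and \eqref{eq:ap} give, for fixed $s$ and $\alpha\to\infty$,
\[
 \overline\kappa+\mu-o(1)\le c(\alpha)-\frac12\log\frac\alpha{2\pi e}\le\underline\kappa+\mu(s)+o(1).
\]
Letting $\alpha\to\infty$ and then $s\downarrow0$ proves both $\underline\kappa=\overline\kappa$ and \eqref{eq:high}.

By part 1 and monotonicity, $c$ is positive. It suffices to prove \eqref{eq:main} along sequences for which $m/t$ has a limit in $[0,\infty]$. If the limit is $0$, the numerator and denominator are both asymptotic to $\rho m\log(t/m)$. If it is $\infty$, both are asymptotic to $\frac t2\log(m/t)$. Otherwise $t\to\infty$, and Lemma~\ref{lem:limit} applies.
\end{IEEEproof}

As a check, suppose that $N\in\{0,\infty\}$, so that there is loss but no interference. Then $\mu=\log p_0$ and $J_t=\big(\pi t/(p_0(1-p_0))\big)^{t/2}/\Gamma(1+t/2)$, and \eqref{eq:high} reads $c(\alpha)=\frac12\log\frac{\alpha p_0}{1-p_0}+o(1)$. For small $p_0$ this is consistent with the Poisson channel of average power $\alpha p_0$ \cite{lm}.

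Note that \eqref{eq:fixedt} contains $\log p_0$ where \eqref{eq:high} contains $\mu$. Thus, for a regular delay with $\mu>\log p_0$, the second term of the capacity per slot depends on the order of the limits $t\to\infty$ and $\alpha\to\infty$, although the leading term does not.

\appendix

\subsection{Proof of Lemma~\ref{lem:sl}}
\label{apx:sl}

Release the $m$ molecules in independent, uniformly chosen slots. A given molecule arrives in any given slot with probability at most $\rho/t$. It arrives during the session with probability $\rho_t=\rho-t^{-1}\sum_{n<t}q_n$, which tends to $\rho$. Let $R'=|Y|\sim\Bin(m,\rho_t)$. Given $R'=r$, the output is multinomial, and each of its values has probability at most $r!\,(\rho/(\rho_tt))^r$. Therefore
\begin{equation}\label{eq:HYlow}
 H(Y)\ge H(R')+\E\log\frac{t^{R'}}{R'!}-m\log\frac\rho{\rho_t}.
\end{equation}
Since $R'!\le m^{R'}$, this is at least $\rho_tm\log(t/m)-o(m)$.

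Given $X$, the output is determined by the $m$ values of $\min(N,\ell+1)$ and the arrival counts of the molecules with delay greater than $\ell$. Thus
\[
 H(Y\mid X)\le m\log(\ell+2)+t\,g(q_\ell m/t).
\]
Use \eqref{eq:g}, let $\alpha\to0$, and then let $\ell\to\infty$. This proves the first claim.

Now assume a logarithmic moment. Since $\rho-\rho_t\le t^{-1/2}+q_{\lfloor\sqrt t\rfloor}$, we have $(\rho-\rho_t)\log t\to0$. Realize $R$ as the number of molecules with finite delay, so that $R-R'\sim\Bin(m,\rho-\rho_t)$. Then
\[
 H(R)-H(R')\le m\,g(\rho-\rho_t),\qquad
 \E\log\frac{t^R}{R!}-\E\log\frac{t^{R'}}{R'!}\le m(\rho-\rho_t)\log t.
\]
Both bounds are $o(m)$, because $t\ge1/\alpha$. The second claim follows from \eqref{eq:HYlow} and $H(Y\mid X)\le mH(N)$.

\subsection{Proof of Lemma~\ref{lem:su}}
\label{apx:su}

Fix an integer $\ell$ and any input. List the molecules in order of release, and cut the list wherever two consecutive release times differ by more than $\ell$. A piece with one molecule is \emph{isolated}, and a larger piece is a \emph{cluster}. Let $n_1$ be the number of isolated molecules, and define $a\in[0,1]$ by $\E n_1=(1-a)m$.

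Let $Y'$ count the arrivals of isolated molecules in slots $1,\dots,t+\ell$, and let $Y''$ count the other arrivals in slots $1,\dots,t$. Then
\begin{equation}\label{eq:three}
 I(X;Y)\le H(Y')-H(Y'\mid X)+H(Y'').
\end{equation}
We bound the three terms in turn.

\emph{The first term.} Let $R'$ be the number of isolated molecules with finite delay. Given $R'=r$, the vector $Y'$ has at most $\binom{t+\ell+r}{r}\le(t+\ell+m)^r/r!$ values. Given $X$, draw $R''\sim\Bin(m-n_1,\rho)$ independently. Then $R=R'+R''$ has law $\Bin(m,\rho)$, and $\E R''=a\rho m$. We have $H(R')\le H(R)+H(R'')\le H(R)+m\,g(a)$, and $t^R/R!\ge(t/m)^{R''}t^{R'}/R'!$. Hence
\[
 H(Y')\le H(R)+\E\log\frac{t^R}{R!}-a\rho m\log\frac tm+m\,g(a)+\frac{m(\ell+m)}t .
\]

\emph{The second term.} Fix $X=x$. Let $N_\ell=N$ if $N\le\ell$, and $N_\ell=\infty$ otherwise. To an isolated molecule released in slot $i$, assign the window $\{i,\dots,i+\ell\}$. These windows are disjoint. Guess its value of $N_\ell$ to be the offset of the first arrival of $Y'$ in its window, or $\infty$ if there is none.

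A guess can fail only if an isolated molecule with $\ell<N<\infty$ lands in that window, so the expected number of failures is at most $n_1q_\ell$. The entropy of $Y'$ is at least its mutual information with the $n_1$ values of $N_\ell$. Fano's inequality and concavity therefore give
\[
 H(Y'\mid X=x)\ge n_1\big(H(N_\ell)-g(q_\ell)-q_\ell\log(\ell+2)\big)=:n_1\big(H(N)-\epsilon_\ell\big).
\]
Here $\epsilon_\ell\ge0$, and $\epsilon_\ell\to0$ by the logarithmic moment.

\emph{The third term.} Record which of the $m$ positions in the list hold a molecule of a cluster. For each such molecule, record its delay, and record either its gap from the preceding molecule or the fact that it starts a cluster. This record has entropy at most $m\,g(a)+am(H(N)+\log(\ell+2))$.

The record shows which clusters contain a finite delay. To recover $Y''$, it remains to give the indicator vector of the starting slots of those clusters. A cluster of size $k\ge2$ contains a finite delay with probability $1-(1-\rho)^k\le k(\rho-\rho^2/2)$. By \eqref{eq:g}, the indicator vector has entropy at most
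\[
 (\rho-\rho^2/2)\,am\log(t/m)+m(g(a)+a).
\]

Substituting these bounds in \eqref{eq:three} yields
\[
 \frac{I(X;Y)-S(m,t)}m\le\epsilon_\ell+\frac{\ell+m}t
 +\Big[3g(a)+a\big(1+2H(N)+\log(\ell+2)\big)-\frac{\rho^2a}2\log\frac tm\Big].
\]
As $t/m\to\infty$, the bracket is eventually negative on any interval $[a_0,1]$ with $a_0>0$, while its positive terms vanish as $a\to0$. Its supremum over $a\in[0,1]$ thus tends to zero. Letting $\ell\to\infty$ finishes the proof.

\subsection{Estimates for the integral $J_t$}
\label{apx:J}

These estimates are used for both Lemma~\ref{lem:dl} and Lemma~\ref{lem:du}. For $\delta\ge0$ and $u\in[0,\infty)^t$, put
\[
 f_\delta(u)=\tfrac12\log\det(\Sigma(u)+\delta I),\qquad J_t(\delta)=\int_\Delta e^{-f_\delta(u)}du\le J_t .
\]
Since $\tr\Cov(e_{i+N})\le1$, for $\delta>0$ we have
\begin{equation}\label{eq:lip}
 0\le\partial f_\delta/\partial u_i\le1/(2\delta).
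\end{equation}

Choose $d\in\{1,2,\dots,\infty\}$ with $p_d>0$, and put $\nu=p_0p_d/(p_0+p_d)$. Let $D$ be the matrix with columns $e_i-e_{i+d}$. It is the identity minus a strictly lower triangular matrix of norm at most $1$, so $\det D=1$ and $D+D^\top\succeq0$. Conditioning on whether $N\in\{0,d\}$ gives
\begin{equation}\label{eq:SigmaD}
 \Sigma(u)\succeq\nu D\diag(u)D^\top .
\end{equation}
On $\Delta$ we also have $\tr\Sigma(u)\le t$, and so $\frac12\sum_i\log(\nu u_i)\le f_0(u)\le0$ there. Since $\Delta$ has volume $t^t/t!\ge1$, and $e^{t-|u|}\ge1$ on $\Delta$,
\begin{equation}\label{eq:Jbounds}
 1\le J_t\le\int_\Delta e^{-f_0(u)}\prod_i\max(1,u_i^{-1/4})\,du
 \le\Big(\int_0^\infty\frac{e^{1-y}\max(1,y^{-1/4})}{\sqrt{\nu y}}\,dy\Big)^t\le e^{Kt}.
\end{equation}

\begin{lemma}\label{lem:det}
For $u\in[0,\infty)^t$ and $a,b>0$,
\[
 \tfrac12\log\det\big(\nu D\diag(u)D^\top+aI\big)\le\tfrac12\sum_i\log\big(\nu\max(u_i,b)\big)+t\sqrt{a/(\nu b)} .
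\]
\end{lemma}
\begin{IEEEproof}
By monotonicity we may assume that every $u_i\ge b$. Put $A=\nu D\diag(u)D^\top\succeq\nu bDD^\top$ and $y=\sqrt{a/(\nu b)}$. Then
\[
 \det(I+aA^{-1})\le\det(DD^\top+y^2I)\le\det\big((D+yI)(D+yI)^\top\big)=(1+y)^{2t}.
\]
Multiply by $\det A=\prod_i\nu u_i$ and take logarithms.
\end{IEEEproof}

The next lemma says that extra weight near the faces of $\Delta$ costs little. Adding mass near the boundary to a Jeffreys prior is an idea used for multinomial models in \cite{xb}; here the estimate must be uniform in the dimension. We use parameters
\begin{equation}\label{eq:par}
 0<\eta\le\tfrac12,\qquad0<\delta\le\eta^2/4,\qquad b=\delta/\eta^2,\qquad\varepsilon=\eta^2\delta .
\end{equation}

\begin{lemma}\label{lem:bdry}
Assume \eqref{eq:par}. Let $u\in\Delta$ and $V\in\mathbb R^t$ be jointly distributed random vectors for which all terms below are finite. Then
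\[
 h(V)-\E f_\delta(u)+(1-\eta)\sum_i\E\log^+\frac\varepsilon{|V_i|}
 \le\log J_t(\delta)+12\eta t+\frac2\varepsilon\E|V-u| .
\]
\end{lemma}
\begin{IEEEproof}
Define, for $v\in\mathbb R^t$ and real $y\ne0$,
\[
 \Psi(v)=-f_\delta(v^+)-\frac{(|v^+|-t)^+}\delta,\qquad
 \varphi(y)=\max\big\{1,(\varepsilon/|y|)^{1-\eta}\big\}\,e^{-y^-/\varepsilon}.
\]
By \eqref{eq:lip}, $\Psi$ is Lipschitz in the $\ell^1$ norm with constant $\lambda=2/\delta$, and $\lambda\varepsilon=2\eta^2\le\frac12$. The function $\psi=\varphi-\mathbf 1_{(0,\infty)}$ is nonnegative and vanishes for $y>\varepsilon$. Splitting the integral at $-\varepsilon$,
\[
 \int\psi(y)e^{\lambda|y|}dy\le2\varepsilon+2\sqrt e\,\varepsilon/\eta\le5\varepsilon/\eta .
\]
If $\chi>0$ and $\log\chi$ is $\lambda$-Lipschitz on $\mathbb R$, then $\chi(y)\le\chi(0)e^{\lambda|y|}$ and $\chi(0)\le\lambda\int_0^\infty\chi$. It follows that $\int\chi\varphi\le(1+10\eta)\int_0^\infty\chi$. Applying this to one coordinate at a time,
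\[
 \int_{\mathbb R^t}e^{\Psi(v)}\prod_i\varphi(v_i)\,dv\le(1+10\eta)^t\int_{[0,\infty)^t}e^{\Psi(v)}dv .
\]
Since $f_\delta$ is nondecreasing, $\int_{r\Delta}e^{-f_\delta}\le r^tJ_t(\delta)$ for $r\ge1$. Therefore
\[
 \int_{[0,\infty)^t}e^{\Psi}=\int_0^\infty e^{-y}\Big(\int_{(1+\delta y/t)\Delta}e^{-f_\delta}\Big)dy\le\frac{J_t(\delta)}{1-\delta}.
\]
The Gibbs inequality $h(V)+\E\log w(V)\le\log\int w$, with $w=e^\Psi\prod_i\varphi(v_i)$, now gives
\[
 h(V)+\E\Psi(V)+\sum_i\E\log\varphi(V_i)\le\log J_t(\delta)+12\eta t .
\]
Finally, use $\Psi(V)\ge-f_\delta(u)-\lambda|V-u|$ and $V_i^-\le|V_i-u_i|$.
\end{IEEEproof}

\begin{lemma}\label{lem:J}
As $\delta\downarrow0$, $\sup_{t\ge1}t^{-1}\log\big(J_t/J_t(\delta)\big)\to0$.
\end{lemma}
\begin{IEEEproof}
Assume \eqref{eq:par}. Let $u$ have density $e^{-f_0}/J_t$ on $\Delta$, so that $\log J_t=h(u)-\E f_0(u)$. Jensen's inequality and \eqref{eq:Jbounds} give $\sum_i\E\log^+(1/u_i)\le Kt$. In particular, $\sum_i\Pr(u_i<b)\le Kt/\log(1/b)$.

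Since $f_\delta(u)-f_0(u)=\frac12\log\det(I+\delta\Sigma(u)^{-1})$, inequality \eqref{eq:SigmaD} and Lemma~\ref{lem:det} yield
\begin{align*}
 f_\delta(u)-f_0(u)&\le K\eta t+\tfrac12\sum_i\log^+(b/u_i)\\
 &\le K\eta t+(1-\eta)\sum_i\log^+(\varepsilon/u_i)+2\log(1/\eta)\,\#\{i:u_i<b\},
\end{align*}
where we used $b/\varepsilon=\eta^{-4}$. By Lemma~\ref{lem:bdry} with $V=u$,
\[
 \frac1t\log\frac{J_t}{J_t(\delta)}\le K\eta+\frac{K\log(1/\eta)}{\log(\eta^2/\delta)} .
\]
Let $\delta\downarrow0$ and then $\eta\downarrow0$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:dl}}
\label{apx:dl}

Fix $\delta\in(0,1)$ and $A\ge1$. Draw $u^0$ with density $e^{-f_\delta}/J_t(\delta)$ on $\Delta$, and reduce each coordinate modulo $A$ to obtain $u\in\Delta$. The vector of integer quotients has entropy at most $t\,g(1/A)$, and $f_\delta(u)\le f_\delta(u^0)$. Thus
\begin{equation}\label{eq:prior}
 h(u)-\E f_\delta(u)\ge\log J_t(\delta)-t\,g(1/A),\qquad\|u\|^2\le At .
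\end{equation}

Put $\beta=\alpha-1$, and send $X_i=\lfloor\beta u_i+\xi_i\rfloor$, where the $\xi_i$ are independent and uniform on $[0,1)$. Then $|X|\le m$ and $\E[X\mid u]=\beta u$. Write $Y=\beta Pu+Z$. For large $\alpha$,
\[
 \E[Z\mid u]=0,\qquad\Cov(Z\mid u)\preceq\beta\Sigma(u)+\tfrac14I\preceq\beta(\Sigma(u)+\delta I),\qquad\E\|Z\|^2\le2\beta t .
\]
Introduce the side information $V=u+\delta^2G$, which nearly reveals the noise covariance. Then
\begin{equation}\label{eq:side}
 C(m,t)\ge I(u;Y)=h(u)-h(u\mid Y,V)-I(u;V\mid Y).
\end{equation}

\emph{The term $h(u\mid Y,V)$.} Put $\bar u=\E[u\mid V]$ and $\Xi=\Cov(u\mid V)$. The matrix $\Xi$ is invertible because $u$ has a conditional density. Put also $M=\Sigma(\bar u)+\delta I$ and $F=\beta P^\top M^{-1}P$. Given $V$, the noise $Z$ is uncorrelated with $u$. Since $\Sigma$ is linear, its conditional covariance is at most $\beta M$. The best affine estimate of $u$ from $Y$ therefore has error covariance at most $(\Xi^{-1}+F)^{-1}$, and
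\[
 h(u\mid Y,V)\le\tfrac t2\log(2\pi e)-\tfrac12\E\log\det(\Xi^{-1}+F).
\]
Since $(\Xi^{-1}+F)^{-1}\preceq\Xi$ and $M\succeq\delta I$,
\begin{align*}
 e^{\tr\Xi/\delta}\det(\Xi^{-1}+F)&\ge\det(\delta^{-1}I+\Xi^{-1}+F)\ge\det(\delta^{-1}I+F)\\
 &=\frac{\det(\delta^{-1}M+\beta PP^\top)}{\det M}\ge\frac{\det(I+\beta PP^\top)}{\det M}.
\end{align*}
Moreover, $\E\tr\Xi=\E\|u-\bar u\|^2\le\delta^4t$. Hence $\E|u-\bar u|\le\delta^2t$, and \eqref{eq:lip} gives $\E f_\delta(\bar u)\le\E f_\delta(u)+\delta t/2$. We conclude that
\begin{equation}\label{eq:post}
 h(u\mid Y,V)\le\tfrac t2\log(2\pi e)-\tfrac12\log\det(I+\beta PP^\top)+\E f_\delta(u)+\delta t .
\end{equation}

\emph{The term $I(u;V\mid Y)$.} Let $\Pi$ be the orthogonal projection onto the right singular vectors of $P$ with singular value at least $\beta^{-1/4}$, and let $k$ be the dimension of its kernel. All singular values are at most $1$ and their product is $p_0^t$, so $k\le4t\log(1/p_0)/\log\beta=o(t)$. The estimate $\hat u=\Pi P^{-1}Y/\beta$ satisfies
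\[
 \E\|\Pi u-\hat u\|^2\le\beta^{-3/2}\E\|Z\|^2\le2t/\sqrt\beta .
\]
Now $I(u;V\mid Y)\le h(V-\hat u)-h(\delta^2G)$. Apply the Gaussian maximum entropy bound separately on the range and the kernel of $\Pi$, using $\|u\|^2\le At$ on the kernel. This gives
\begin{equation}\label{eq:sidecost}
 I(u;V\mid Y)\le\frac t{\delta^4\sqrt\beta}+\frac k2\log\Big(1+\frac{At}{k\delta^4}\Big)=o(t),
\end{equation}
where the second term is zero if $k=0$.

Since $\frac12\log\det(I+\beta PP^\top)\ge\frac t2\log\beta+L_t(1/\alpha)$, inequalities \eqref{eq:prior}--\eqref{eq:sidecost} show that
\[
 C(m,t)\ge\Phi(m,t)+L_t(1/\alpha)-\log\frac{J_t}{J_t(\delta)}-t\,g(1/A)-\delta t-o(t).
\]
By Lemma~\ref{lem:J}, the three explicit losses are an arbitrarily small multiple of $t$ when $A$ is large and $\delta$ is small.

\subsection{Proof of Lemma~\ref{lem:du}}
\label{apx:du}

Assume that $\alpha\ge1$. Let $U$ be uniform on $[-\frac12,\frac12)^t$ and independent of everything else, so that $H(Y)=h(Y+U)$.

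We use the following fact about binomial entropies. Fix $\theta\in(0,1]$ and $r\in(0,1)$. Let $n\sim\Bin(x,\theta)$ and, given $n$, let $B\sim\Bin(n,r)$. Then
\begin{equation}\label{eq:bin}
 H(B\mid n)-\tfrac12\log\big(2\pi e\,\theta r(1-r)(1+x)\big)\to0\qquad(x\to\infty).
\end{equation}
In particular, the difference is bounded over $x\ge0$. For $\theta=1$ this is the classical asymptotic formula for the binomial entropy (see, e.g., \cite{gk}). The general case follows because $\E\frac1{1+n}\le\frac1{\theta(1+x)}$, so that Jensen's inequality places $\E\log(1+n)$ between $\log(\theta(1+x))$ and $\log(1+\theta x)$.

\medskip
\emph{Step 1: the output entropy.} For $\eta,s\in(0,1]$, put $\sigma=1/(\eta\sqrt{s\alpha})$ and $V=X/\alpha+\sigma G$. We claim that every input satisfies
\begin{equation}\label{eq:out}
 H(Y)\le t\log\alpha+h(V)+L_t(s)+2\eta t .
\end{equation}
Write $Y+U=PX+Z$, so that $\E\|Z\|^2\le m+t/12\le2\alpha t$. Put $T=(sI+PP^\top)^{1/2}$, $\tau=\alpha\sigma$, $W_1=\tau TG_1$ and $W_2=\sqrt\eta\,\tau TG_2$. Adding independent noise does not decrease entropy, so
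\begin{align*}
 H(Y)&\le h(W_1+W_2)+I(X,Z;PX+Z+W_1+W_2)\\
 &\le h(W_1+W_2)+I(X;PX+W_1)+I(Z;Z+W_2).
\end{align*}
The first term is at most $h(\tau G)+L_t(s)+\eta t/2$. Since $T^{-1}P$ has norm at most $1$, the observation $T^{-1}PX+\tau G_1$ can be simulated from $X+\tau G$ by applying $T^{-1}P$ and adding Gaussian noise. The second term is therefore at most $h(X+\tau G)-h(\tau G)$. The third is at most $\E\|T^{-1}Z\|^2/(2\eta\tau^2)\le\eta t$. Since $X+\tau G=\alpha V$, this proves \eqref{eq:out}.

\medskip
\emph{Step 2: the first claim.} Fix $X=x$. Let $\mathcal G$ record which molecules have a delay in $\{0,d\}$, together with the delays of all the others. Let $n_i$ be the number of molecules from slot $i$ with a delay in $\{0,d\}$, and let $B_i$ be the number with delay $0$. Given $\mathcal G$, the $B_i$ are independent with laws $\Bin(n_i,p_0/(p_0+p_d))$, and $Y$ is $DB$ plus a known vector. Since $D$ is invertible, \eqref{eq:bin} gives
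\begin{equation}\label{eq:condrough}
 H(Y\mid X=x)\ge H(B\mid\mathcal G)\ge\tfrac12\sum_i\log(1+x_i)-Kt .
\end{equation}

Take $\eta=s=1$ in Step 1. The weight $w(y)=\sqrt\alpha\,e^{-\sqrt\alpha|y|}+|y|^{-1/2}e^{-|y|}$ has integral $2+2\sqrt\pi$. Given $X_i=x_i$, we have $\E|V_i|\le x_i/\alpha+\alpha^{-1/2}$. Keep the first term of $w$ if $x_i\le\sqrt\alpha$, and the second otherwise. In either case, Jensen's inequality gives
\[
 -\E[\log w(V_i)\mid X_i=x_i]\le\tfrac12\log\frac{1+x_i}\alpha+2+\frac{2x_i}\alpha .
\]
By the Gibbs inequality, $h(V)\le\frac12\sum_i\E\log((1+X_i)/\alpha)+Kt$. Together with \eqref{eq:out} and \eqref{eq:condrough}, this proves $C(m,t)\le\frac t2\log\alpha+Kt$.

\medskip
\emph{Step 3: nearly empty slots are costly.} From now on the delay is regular. Put
\[
 \Lambda=\sum_i\log^+\frac\alpha{1+X_i}.
\]
We claim that every input satisfies
\begin{equation}\label{eq:penalty}
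 I(X;Y)\le\tfrac t2\log\alpha+Kt-\tfrac18\E\Lambda .
\end{equation}

Let $\mathcal T=\{0,\infty\}$ if $p_\infty>0$. Otherwise, let $\mathcal T$ consist of three possible delays, including $0$. Let $Y'$ count the arrivals with delay in $\mathcal T$, and let $O_i$ be the number of molecules from slot $i$ with delay outside $\mathcal T$. Put $Q_i=\lfloor\sqrt{X_i}\rfloor$ and $w_i=\log(1+Q_i)$, so that
\begin{equation}\label{eq:w}
 \tfrac12\log(1+X_i)\le w_i\le\tfrac12\log\big(2(1+X_i)\big).
\end{equation}
The output can be simulated from $(Y',O)$ without knowing $X$, and $Q$ is a function of $X$. Hence
\begin{equation}\label{eq:split}
 I(X;Y)\le H(Q)+\big[H(O\mid Q)-H(O\mid X)\big]+\big[H(Y'\mid Q)-H(Y'\mid O,X)\big].
\end{equation}

Given $Q$, the number of molecules from slot $i$ with delay in any fixed set has variance at most $2(1+Q_i)^2$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. It follows that
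\begin{equation}\label{eq:givenQ}
 H(O\mid Q)\le\sum_i\E w_i+Kt,\qquad
 H(Y'\mid Q)\le\sum_{j=1}^t\E\max_{i:\,j-i\in\mathcal T}w_i+Kt .
\end{equation}
Either $O$ is identically zero, or \eqref{eq:bin} gives $H(O\mid X)\ge\sum_i\E w_i-Kt$. Thus the first bracket in \eqref{eq:split} is at most $Kt$.

For the second bracket, fix $X=x$. Form a multigraph on $\{1,\dots,t,*\}$, where $*$ stands for all indices greater than $t$. For each $i\le t$ and $n\in\mathcal T\setminus\{0\}$, join $i$ to $i+n$ by an edge of weight $w_i$. This graph is connected. Choose a spanning tree of maximum total weight $w_{\rm tree}$.

Divide the molecules of slot $i$ into $|\mathcal T|-1$ groups of size at least $\lfloor x_i/2\rfloor$, one for each edge $(i,i+n)$. Reveal every delay, with one exception: if a molecule belongs to a tree edge $(i,i+n)$ and its delay lies in $\{0,n\}$, reveal only that fact. The revealed data determine $O$. Given these data, $Y'$ is a known vector plus a combination of the vectors $e_i-e_{i+n}$ of the tree edges, with independent binomial coefficients. These vectors are linearly independent, so $Y'$ determines the coefficients. By \eqref{eq:bin} and \eqref{eq:w},
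\begin{equation}\label{eq:tree}
 H(Y'\mid O,X=x)\ge w_{\rm tree}-Kt .
\end{equation}

For $y\ge0$, consider the subgraph of edges of weight greater than $y$. Let $k(y)$ be the number of its components that contain an edge and do not contain $*$. A maximum spanning tree restricts to a spanning tree of each component of this subgraph. So the number of tree edges of weight greater than $y$ equals the number of nonisolated vertices of the subgraph in $\{1,\dots,t\}$, minus $k(y)$. Integrating over $y$,
\begin{equation}\label{eq:layer}
 \sum_{j=1}^t\max_{i:\,j-i\in\mathcal T}w_i-w_{\rm tree}=\int_0^\infty k(y)\,dy .
\end{equation}

Call $i$ \emph{active} if $w_i>y$. If $\mathcal T=\{0,\infty\}$, every edge meets $*$, and $k(y)=0$. Otherwise, each component counted by $k(y)$ has a largest active vertex $i$. It also contains the two vertices $i+n$ with $n\in\mathcal T\setminus\{0\}$, and these are inactive. In both cases,
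\[
 k(y)\le\#\{i:w_i>y\}\qquad\text{and}\qquad k(y)\le\tfrac12\#\{i:w_i\le y\}.
\]
The factor $\frac12$ is what regularity provides. Use the first bound above $y_0=\frac12\log\alpha$ and the second below it. By \eqref{eq:givenQ}--\eqref{eq:layer}, the second bracket in \eqref{eq:split} is at most
\[
 \sum_i\E\big[\tfrac12(y_0-w_i)^++(w_i-y_0)^+\big]+Kt .
\]

To bound $H(Q)$, give the integer $q\ge0$ the weight $\alpha^{-1/2}\min(z^{3/4},z^2)$, where $z=\sqrt\alpha/(1+q)$. The weights sum to at most $6$, so
\[
 H(Q_i)\le y_0-\tfrac34\E(y_0-w_i)^++2\E(w_i-y_0)^++\log6 .
\]
Substituting in \eqref{eq:split},
\[
 I(X;Y)\le ty_0+Kt-\tfrac14\sum_i\E(y_0-w_i)^++3\sum_i\E(w_i-y_0)^+ .
\]
By \eqref{eq:w}, $\sum_i(w_i-y_0)^+\le\sum_i(1+X_i)/\alpha\le2t$ and $\sum_i(y_0-w_i)^+\ge\frac12\Lambda-t$. This proves \eqref{eq:penalty}.

\medskip
\emph{Step 4: the conditional entropy.} Fix parameters as in \eqref{eq:par}, and put
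\[
 \zeta(z)=\tfrac12\log^+\frac{b\alpha}{1+z},\qquad n_b(x)=\#\{i:x_i<b\alpha\}.
\]
We claim that as $\alpha\to\infty$, uniformly over $t$ and $|x|\le m$,
\begin{equation}\label{eq:cond}
 H(Y\mid X=x)\ge\tfrac t2\log(2\pi e\alpha)+f_\delta(x/\alpha)-\sum_i\zeta(x_i)-Kn_b(x)-K\eta t-o(t).
\end{equation}
Condition on $X=x$ throughout this step. Let $W=\sqrt{\delta\alpha}\,G$, and assume $\delta\alpha\ge1$.

First we bound the entropy that $W$ adds. With $\mathcal G$ and $B$ as in Step 2, the independence of $W$ and $\mathcal G$ gives
\begin{align*}
 h(Y+W)-H(Y)&\le h(Y+U+W)-h(Y+U)=I(W;Y+U+W)\\
 &\le I(W;DB+U+W\mid\mathcal G)=h(DB+U+W\mid\mathcal G)-H(B\mid\mathcal G)\\
 &\le\tfrac12\log\det\big(2\pi e(\nu D\diag(x)D^\top+2\delta\alpha I)\big)-\sum_iH(B_i\mid n_i).
\end{align*}
The last line uses the Gaussian entropy bound, the concavity of $\log\det$, and $\E\,\mathrm{Var}(B_i\mid\mathcal G)=\nu x_i$. Apply Lemma~\ref{lem:det} with $(2\delta\alpha,b\alpha)$ in place of $(a,b)$, and then apply \eqref{eq:bin} to each $i$. The result is
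\begin{equation}\label{eq:smooth}
 h(Y+W)-H(Y)\le\sum_i\zeta(x_i)+Kn_b(x)+K\eta t+o(t).
\end{equation}

Next we compare $Y+W$ with a Gaussian vector by coupling, in the spirit of \cite{pw}. Let $Y^*$ be Gaussian with the mean and covariance of $Y$. For every coupling of $Y$ and $Y^*$ that is independent of $W$, the convexity of relative entropy gives
\begin{equation}\label{eq:KL}
 h(Y^*+W)-h(Y+W)=D_{\rm KL}(Y+W\,\|\,Y^*+W)\le\frac{\E\|Y-Y^*\|^2}{2\delta\alpha}.
\end{equation}

Fix $\ell$. For $n$ molecules, the vector that counts the delays $0,\dots,\ell$ can be coupled to a Gaussian vector with the same mean and covariance at mean square distance $n\omega_\ell(n)$, where $\omega_\ell\le2$ and $\omega_\ell(n)\to0$. This follows from the central limit theorem, because weak convergence together with convergence of second moments implies convergence in the quadratic Wasserstein distance \cite[Theorem~6.9]{villani}.

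Use this coupling for the molecules of slot $i$, discard the coordinates beyond $t$, and extend the coupling in any way to the slots after $i+\ell$. Those slots have total variance at most $x_iq_\ell$ on each side, so they add at most $4x_iq_\ell$ to the mean square distance. Do this independently for each $i$. The differences are independent and centred, so
\[
 \E\|Y-Y^*\|^2\le\sum_ix_i\big(\omega_\ell(x_i)+4q_\ell\big)\le2t\sqrt\alpha+m\sup_{n\ge\sqrt\alpha}\omega_\ell(n)+4mq_\ell .
\]
As $\ell$ is arbitrary, the left side of \eqref{eq:KL} is $o(t)$. Finally, $h(Y^*+W)=\frac t2\log(2\pi e\alpha)+f_\delta(x/\alpha)$. Together with \eqref{eq:smooth}, this proves \eqref{eq:cond}.

\medskip
\emph{Step 5: the second claim.} Let $X$ be an optimal input. Keep $s,\eta,\delta$ fixed, and take $\sigma$ and $V$ from Step 1. By \eqref{eq:roughlower} and \eqref{eq:penalty}, $\E\Lambda\le Kt$. Write $n_\sigma(x)=\#\{i:x_i<\sigma\alpha\}$. For large $\alpha$ we have $b\alpha\ge1$, $\sigma\alpha\ge1$ and $\sigma<\frac12$, and therefore
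\begin{equation}\label{eq:few}
 \E n_b(X)\le\frac{Kt}{\log(1/(2b))},\qquad\E n_\sigma(X)\le\frac{Kt}{\log(1/(2\sigma))}=o(t).
\end{equation}

By Jensen's inequality,
\[
 \E\Big[\log^+\frac\varepsilon{|V_i|}\,\Big|\,X\Big]\ge\log\frac\varepsilon{X_i/\alpha+\sigma}.
\]
If $\sigma\alpha\le X_i<b\alpha$, the right side is at least $\log(b\alpha/X_i)-\log(2/\eta^4)\ge\zeta(X_i)-\log(2/\eta^4)$. If $X_i<\sigma\alpha$, it is at least $\frac12\log\alpha-K'\ge\zeta(X_i)-K'$, where $K'=\log(2/(\varepsilon\eta\sqrt s))$ is fixed. If $X_i\ge b\alpha$, then $\zeta(X_i)=0$.

Apply these bounds to $(1-\eta)\sum_i\zeta(X_i)$, and bound the remainder by $\eta\sum_i\zeta(X_i)\le\eta\Lambda/2$. Since $K'\,\E n_\sigma(X)=o(t)$, we obtain
\begin{equation}\label{eq:absorb}
 \sum_i\E\zeta(X_i)\le(1-\eta)\sum_i\E\log^+\frac\varepsilon{|V_i|}+\log(2/\eta^4)\,\E n_b(X)+K\eta t+o(t).
\end{equation}

Average \eqref{eq:cond} over $X$, subtract it from \eqref{eq:out}, and use \eqref{eq:few} and \eqref{eq:absorb}:
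\begin{align*}
 C(m,t)\le{}&\frac t2\log\frac\alpha{2\pi e}+L_t(s)
 +\Big[h(V)-\E f_\delta(X/\alpha)+(1-\eta)\sum_i\E\log^+\frac\varepsilon{|V_i|}\Big]\\
 &+K\eta t+\frac{Kt\log(2/\eta)}{\log(1/(2b))}+o(t).
\end{align*}
Apply Lemma~\ref{lem:bdry} with $u=X/\alpha\in\Delta$. Since $\E|V-u|\le\sigma t=o(t)$ and $J_t(\delta)\le J_t$, the bracket is at most $\log J_t+12\eta t+o(t)$. Consequently,
\[
 C(m,t)\le\Phi(m,t)+L_t(s)+Kt\Big(\eta+\frac{\log(2/\eta)}{\log(\eta^2/(2\delta))}\Big)+o(t).
\]
The constant $K$ does not depend on $\eta$ or $\delta$. Choosing first $\eta$ and then $\delta$ small completes the proof.

\end{document}
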